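# A Constant Bicriteria Integrality Gap for the Deviation and Cyclic Flow Refueling Location Problem on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Flow Refueling Location Problem (FRLP), stations are placed so that vehicles of limited range can complete given round trips within a length limit. The best exact methods use an aggregated set-covering formulation. Its linear programming (LP) relaxation is known to dominate an earlier one, but this does not show how close it is to the integer optimum.

We answer this question for planar networks and, more generally, for networks that exclude a fixed minor. For every $\varepsilon>0$, any fractional solution can be rounded at a constant-factor loss in the number of stations. The travel range is respected exactly, and the length limits are exceeded by a factor of at most $1+\varepsilon$. The result holds for arbitrary demands, under symmetric or cyclic routing, and yields a polynomial-time algorithm. For any fixed deviation tolerance above 1, long trips need no extra length. In general, some extra length is necessary: without it, planar instances with $n$ nodes can have integrality gap $\Omega(n^{1/4})$, even when every demand is described by its convex hull.

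## 1 Introduction

Kuby and Lim (2005) proposed the FRLP as a model for siting stations for vehicles of limited range, such as electric vehicles. Each demand is a round trip between two nodes, and it is served when the stations along its route are close enough together. In the deviation FRLP of Kim and Kuby (2012), drivers accept any route within a length limit.

Exact methods for the deviation FRLP rely on integer programming. Yıldız et al. (2016) wrote covering constraints for each route, following Capar et al. (2013). Arslan et al. (2019) and Göpfert and Bock (2019) wrote them for each demand and solved much larger instances. We call these the *disaggregated* and *aggregated* formulations.

Sugishita et al. (2024) looked for a theoretical explanation of this success. They proved that the aggregated relaxation dominates the disaggregated one, and they compared both with the tightest relaxation of a single demand. They also introduced the cyclic FRLP, in which the return trip may differ from the outbound trip.

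These results compare relaxations with one another. They leave open whether any of the relaxations is close to the integer optimum when many demands share stations. We settle this for minor-free networks, which include planar networks, the usual idealization of a road map. Our main result, Theorem 3, rounds any solution of the aggregated relaxation at a constant-factor loss, with the exact travel range and a *length slack* of $1+\varepsilon$.

Table 1 lists the closest guarantees known to us. Funke et al. (2016) and Agarwal et al. (2016) treat small detours from shortest paths through hitting sets. Arkin et al. (2014) obtain constant factors for a geometric station placement problem. Hershkowitz et al. (2026) round a flow LP for planar length-constrained Steiner forest with slack $1+\varepsilon$. Their problem allows arbitrary edge costs but has no travel range. To our knowledge, no constant factor was known for the deviation or cyclic FRLP on planar networks.

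**Table 1.** Approximation guarantees for related problems

| Work | Setting | Factor |
|---|---|---|
| Funke et al. (2016), Agarwal et al. (2016) | Shortest paths with small detours | Logarithmic |
| Arkin et al. (2014) | Geometric instances | Constant |
| Hershkowitz et al. (2026) | Planar edge purchase, $k$ demands, slack $1+\varepsilon$ | $O(\varepsilon^{-2}\log^5k)$ |
| **This paper** | **Minor-free deviation and cyclic FRLP, slack $1+\varepsilon$** | **Constant, relative to the LP** |

Section 2 recalls the formulations. Section 3 proves the rounding theorem and its consequences, including two bounds that need no slack. Section 4 shows that the slack, the excluded minor and equal station costs are each needed, and that there is no approximation scheme unless P = NP. Section 5 concludes.

## 2 Formulations of the Deviation and Cyclic FRLP

Table 2 collects the notation.

**Table 2.** Notation

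| Symbol | Description |
|---|---|
| $G=(N,A)$ | Connected undirected network with $n$ nodes |
| $d$ | Travel range |
| $l_e$ | Length of edge $e$, with $0<l_e\le d$ |
| $\operatorname{dist}(u,v)$ | Shortest-path distance in $G$ |
| $B(z,\rho)$ | The ball $\{u\in N:\operatorname{dist}(z,u)\le\rho\}$ |
| $Q$ | Nonempty set of demands |
| $o_q,t_q$ | Origin and destination of $q$, with $o_q\ne t_q$ |
| $D_q$ | $\operatorname{dist}(o_q,t_q)$ |
| $\tau_q$ | Length limit of $q$, with $\tau_q\ge D_q$ |
| $x(S)$ | $\sum_{j\in S}x_j$ |

A *route* of $q$ is a closed walk made of two *trips*, one from $o_q$ to $t_q$ and one back. Trips may repeat nodes. A route is *symmetric* if its second trip is the reverse of its first.

Let $Y\subseteq N$ be a set of stations. The visits to $Y$ cut a route cyclically into *legs*. The route is *traversable* if it visits $Y$ and every leg has length at most $d$. Every node of a traversable route is therefore within distance $d/2$ of one of its stations. Adding stations preserves traversability.

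In the *cyclic FRLP*, $R_q$ is the set of routes of length at most $2\tau_q$. In the deviation FRLP, which we also call the *original FRLP*, $R_q$ contains only the symmetric ones. The set $Y$ *serves* $q$ if some route in $R_q$ is traversable. It serves $q$ *with limit $\tau$* if this holds after replacing $\tau_q$ by $\tau$. A *deviation tolerance* $\alpha$ means that $\tau_q=\alpha D_q$ for all $q$. Statements apply to both variants unless we specify one.

For each route $P$ there is a family $C_P^{\mathrm{disagg}}$ of node sets such that $P$ is traversable exactly when $Y$ meets every member. Choose one member for each $P\in R_q$ and take their union. The family of all such unions is $C_q^{\mathrm{agg}}$, and $Y$ serves $q$ exactly when it meets every member of $C_q^{\mathrm{agg}}$ (Sugishita et al., 2024). The aggregated formulation for serving all demands is

$$
\min_{x\in\{0,1\}^N}\ x(N)\qquad\text{s.t.}\qquad x(S)\ge1\quad\forall q\in Q,\ S\in C_q^{\mathrm{agg}}. \tag{1}
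$$

We denote its value by $\mathrm{OPT}$ and the value of its relaxation over $[0,1]^N$ by $\mathrm{LP}$. Thus $1\le\mathrm{LP}\le\mathrm{OPT}\le n$. A *fractional solution* is a feasible point of this relaxation.

The disaggregated formulation has a variable $\pi_P$ for each $P\in R_q$. Its constraints are $\sum_{P\in R_q}\pi_P=1$ and $x(S)\ge\pi_P$ for $S\in C_P^{\mathrm{disagg}}$. The following variant of an example of Sugishita et al. (2024) shows that neither planarity nor slack makes this formulation strong.

**Example 1.** Join $k$ four-cycles in a chain at opposite nodes, and give every edge length $d$. Place one demand between the two ends, with $\alpha=1$. A traversable route needs a station at each of its nodes, so $2k+1$ stations are necessary under any limit. There are $2^k$ symmetric shortest routes. Giving each of them, and each node, the value $2^{-k}$ satisfies the disaggregated relaxation at cost $(3k+1)2^{-k}$.

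We use the aggregated constraints only through the following property.

**Lemma 2.** *Let $x$ be a fractional solution and let $U\subseteq N$ satisfy $x(U)<1$. Then $N\setminus U$ serves every demand.*

*Proof.* Otherwise $N\setminus U$ misses some $S\in C_q^{\mathrm{agg}}$. Then $S\subseteq U$, and $x(U)\ge x(S)\ge1$. ∎

## 3 Strength of the Aggregated Formulation on Minor-Free Networks

Throughout this section, $G$ has no $K_r$ minor, where $r\ge5$ is fixed. Constants in $O(\cdot)$ depend only on $r$.

**Theorem 3.** *Let $0<\varepsilon\le1$ and let $x$ be a fractional solution. There is a set $Y$ of at most $C_r(\varepsilon)\,x(N)$ stations such that, for every $q\in Q$:*

*(i) $Y$ serves $q$ with limit $(1+\varepsilon)\tau_q$;*

*(ii) $Y$ serves $q$ by a symmetric route with limit $(1+\varepsilon)D_q+3d$.*

*The factor $C_r(\varepsilon)$ depends only on $r$ and $\varepsilon$, and is polynomial in $1/\varepsilon$ for fixed $r$. For planar networks it can be taken to be $O(\varepsilon^{-10})$.*

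A route needs several stations at once, so opening nodes independently according to $x$ does not work. We instead find one small set that can replace the first and last stations of a trip, without moving them farther from its ends (Lemma 6). We then connect this set by nearly shortest traversable walks (Lemma 7). A separate charging argument handles very short trips (Lemma 8).

### 3.1 Preliminaries

We use the following published results.

**(F1) Shortcut partitions** (Chang et al., 2024, Theorem 1.2). For every $\rho>0$, the set $N$ has a partition into connected clusters of diameter at most $\rho$ with the following property. After the clusters are contracted, those of any two nodes $u,v$ are joined by a path with $O(\lceil\operatorname{dist}(u,v)/\rho\rceil)$ edges, and every cluster on this path meets a shortest $u$–$v$ path of $G$.

**(F2) Weak coloring numbers** (van den Heuvel et al., 2017). In a graph with ordered nodes, call $u$ *weakly $k$-reachable* from $v$ if $u$ is the least node on some $v$–$u$ path with at most $k$ edges. For every $k\ge1$, a $K_r$-minor-free graph has an order in which $O(k^{r-1})$ nodes are weakly $k$-reachable from each node. For planar graphs the bound is $O(k^3)$.

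**(F3) Sparsity** (Mader, 1967). There is $b=b(r)\ge1$ such that a simple $K_r$-minor-free graph on $k$ nodes has at most $bk$ edges.

**(F4) Nets** (Haussler and Welzl, 1987). Take a finite probability space, a set family of VC-dimension less than $r$, and $\delta>0$. Some subset of the support, of size bounded in terms of $r$ and $\delta$, meets every member of probability at least $\delta$.

**(F5) Steiner forests** (Goemans and Williamson, 1995). Given node pairs, there are a forest connecting every pair, a laminar family $\mathcal L$ of node sets, and weights $y_S>0$ for $S\in\mathcal L$, such that:

- every $S\in\mathcal L$ separates some pair;
- the sets separating the ends of an edge $e$ have total weight at most $l_e$;
- the forest has length at most $2\sum_Sy_S$.

**(F6) Subset spanners** (Klein, 2006; Cohen-Addad et al., 2020, Theorem 1). Let $T$ be a tree in $G$ and let $0<\gamma<1$. Some subgraph of length at most $\lambda$ times that of $T$ preserves the distances in $G$ between nodes of $T$ within a factor $1+\gamma$. Here $\lambda\ge1$ is polynomial in $1/\gamma$ for fixed $r$, and $\lambda=O(\gamma^{-4})$ for planar $G$.

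**(F7) Low-diameter decompositions** (Klein et al., 1993; see also Abraham et al., 2019). From a subgraph of $G$ of total length $L$, one can delete $O(L/d)$ edges so that any two nodes in a remaining component have distance at most $d$ in $G$.

Fix $\gamma=\varepsilon/20$. The next two lemmas adapt known techniques. The first is in the spirit of the metric coloring numbers of Bourneuf and Pilipczuk (2025).

**Lemma 4.** *There is $\kappa=O(\gamma^{-(r-1)})$, with $\kappa=O(\gamma^{-3})$ for planar $G$, such that the following holds. For each $\Delta>0$, every node $v$ has a set $H_\Delta(v)\subseteq N$ of at most $\kappa$ hubs. Whenever $\operatorname{dist}(u,v)\le\Delta$, some $h\in H_\Delta(u)\cap H_\Delta(v)$ satisfies*

$$
\operatorname{dist}(u,h)+\operatorname{dist}(h,v)\le\operatorname{dist}(u,v)+\gamma\Delta. \tag{2}
$$

We call such an $h$ a *hub for $(u,v)$ at scale $\Delta$*.

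*Proof.* Apply (F1) with $\rho=\gamma\Delta/2$, and choose a representative node in each cluster. For pairs at distance at most $\Delta$, the paths in (F1) have at most $k=O(1/\gamma)$ edges. The contracted graph is a minor of $G$, so we can order it by (F2). Let $H_\Delta(v)$ consist of the representatives of the clusters weakly $k$-reachable from the cluster of $v$.

Given $u$ and $v$, take the least cluster on their path. Its representative belongs to both hub sets and is within distance $\rho$ of a shortest $u$–$v$ path. This gives (2). ∎

The second lemma combines the packing argument of Pyrga and Ray (2008) with a contraction of Voronoi cells. Browne and Chang (2026) use such contractions for metric domination. The VC-dimension bound goes back to Chepoi et al. (2007).

**Lemma 5.** *Let $\mu\in\mathbb R_{\ge0}^N$ and $\eta>0$. Some set of $O(\mu(N)/\eta)$ nodes in the support of $\mu$ meets every ball $B$ with $\mu(B)\ge\eta$.*

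*Proof.* Select all nodes of weight at least $\eta$ and set their weights to zero. We may now assume that all weights are below $\eta$ and that $\mu(N)\ge\eta$. Perturb the edge lengths so that strict inequalities between distances are preserved and the distances from each node are distinct. Every former ball remains a ball.

Let $B_z$ be the smallest ball around $z$ of weight at least $\eta$. Then $\mu(B_z)<2\eta$, and it suffices to meet these balls. Among them, choose a maximal family $B_i=B(z_i,\rho_i)$, $i=1,\dots,k$, such that

$$
\mu(B_i\cap B_j)\le\eta/(2b)\qquad(i\ne j).
$$

No member of this family contains another.

We first bound $k$. Put $f_i(v)=\operatorname{dist}(z_i,v)-\rho_i$. Say that $j$ *beats* $i$ at $v$ if $(f_j(v),j)$ is lexicographically smaller than $(f_i(v),i)$. Let $V_i$ be the set of nodes where $i$ is unbeaten. We have $z_i\in V_i$, because $f_j(z_i)\le f_i(z_i)$ would imply $B_i\subseteq B_j$.

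If $v$ lies on a shortest $z_i$–$u$ path, then
$$f_j(u)-f_i(u)\le f_j(v)-f_i(v).$$
Hence an index that beats $i$ at $v$ also beats $i$ at $u$. In particular, $V_i$ is connected. Contracting the sets $V_i$ gives a simple minor $J$ with at most $bk$ edges.

Suppose $u\in B_i\setminus V_i$. A shortest $z_i$–$u$ path first leaves $V_i$ into some $V_j$. Then $ij$ is an edge of $J$, and $j$ beats $i$ at $u$, so $u\in B_j$. Different indices $i$ give different edges, since $i$ is the beaten end. Thus a node $u$ in $k_u$ of the balls lies in $B_i\cap B_j$ for at least $k_u-1$ edges $ij$. Therefore

$$
k\eta-\mu(N)\le\sum_u\mu_u(k_u-1)\le\sum_{ij\in J}\mu(B_i\cap B_j)\le k\eta/2,
$$

and $k\le2\mu(N)/\eta$.

Next, balls have VC-dimension less than $r$. Suppose that $r$ nodes were shattered. Assign every node to the nearest of them, obtaining $r$ connected cells. For any two of these nodes $a,a'$, some ball contains them and none of the others. Say its center $z$ is nearer to $a$. Every node on a shortest $z$–$a'$ path is nearer to $a'$ than to any third shattered node. This path goes from the cell of $a$ to that of $a'$ without entering another cell. The cells therefore form a $K_r$ minor, a contradiction.

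Finally, apply (F4) with $\delta=1/(4b)$ to the normalized restriction of $\mu$ to each $B_i$. This gives $O(1)$ nodes meeting every ball $B$ with $\mu(B\cap B_i)>\eta/(2b)$. By maximality, every $B_z$ satisfies this inequality for some $i$. ∎

### 3.2 Rounding Method

Fix a fractional solution $x$. Call $w$ a *substitute for $u$ as seen from $z$* if

$$
\operatorname{dist}(z,w)\le\operatorname{dist}(z,u)
\quad\text{and}\quad
\operatorname{dist}(z,w)+\operatorname{dist}(w,u)\le\operatorname{dist}(z,u)+2\gamma d. \tag{3}
$$

The first inequality has no error term. This is what lets us keep the travel range exact.

**Lemma 6.** *There is a set $W$ of $O(\kappa^2x(N))$ nodes with the following property. For every $z\in N$, the set $U_z$ of nodes in $B(z,d)$ that have no substitute in $W$, as seen from $z$, satisfies $x(U_z)<1/2$.*

*Proof.* Use hubs at scale $d$. Put $N_h=\{u:h\in H_d(u)\}$ and $\eta=1/(2\kappa)$. For each $h$ with $x(N_h)\ge\eta$, add to $W$:

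- the node $h$;
- the set $Z_h$ given by Lemma 5, with threshold $\eta$, for the restriction of $x$ to $N_h\cap B(h,\gamma d)$.

This adds $O(x(N_h)/\eta)$ nodes. Since $\sum_hx(N_h)\le\kappa x(N)$, the size bound follows.

Fix $z$. For $h\in H_d(z)$, let $U_{z,h}$ be the set of $u\in U_z$ such that $h$ is a hub for $(z,u)$. These sets cover $U_z$, so it suffices to prove $x(U_{z,h})<\eta$.

Suppose $x(U_{z,h})\ge\eta$. Since $U_{z,h}\subseteq N_h$, we have $h\in W$. For each $u\in U_{z,h}$, the node $w=h$ satisfies the second inequality in (3), so it must violate the first. Thus $\operatorname{dist}(z,h)>\operatorname{dist}(z,u)$, and (2) gives $\operatorname{dist}(h,u)<\gamma d$. Consequently,

$$
U_{z,h}\subseteq N_h\cap B(h,\gamma d).
$$

Let $u^*$ be a node of $U_{z,h}$ farthest from $z$. The ball $B(z,\operatorname{dist}(z,u^*))$ contains $U_{z,h}$, so it contains some $w\in Z_h$. Both $w$ and $u^*$ lie in $B(h,\gamma d)$. Hence $w$ is a substitute for $u^*$, a contradiction. ∎

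Call $w,w'\in W$ *related* if both are within distance $d$ of $\{o_q,t_q\}$ for the same demand $q$.

**Lemma 7.** *There is a set $Y_1\supseteq W$ of $O(\lambda(|W|+x(N)))$ nodes with the following property. Any two related nodes $w,w'$ are joined by a walk of length at most $(1+\gamma)\operatorname{dist}(w,w')$, on which consecutive visits to $Y_1$ are at most $d$ apart.*

*Proof.* Apply (F5) to the related pairs. We first show that

$$
\sum_{S\in\mathcal L}y_S\le d\,\bigl(10|W|+x(N)\bigr). \tag{4}
$$

Group the sets $S\in\mathcal L$ into classes according to their trace $S\cap W$. The traces are nonempty and laminar, so there are at most $2|W|$ classes. Each class is a chain. Define its *ring* as its largest set minus its smallest set.

The rings are disjoint. Suppose that $v$ lies in the rings of classes with distinct traces $T_1,T_2$. Their largest sets are nested, so we may assume $T_1\subsetneq T_2$. The smallest set of the second class meets the largest set of the first and is not contained in it. By laminarity it contains that set, and hence $v$. This is a contradiction.

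Fix a class $\mathcal K$, and put

$$
\omega=\sum_{S\in\mathcal K}y_S,\qquad f(v)=\sum_{S\in\mathcal K:\ v\notin S}y_S .
$$

Its ring is $\{v:0<f(v)<\omega\}$. By (F5), $|f(u)-f(v)|\le\operatorname{dist}(u,v)$ for all $u,v$. Some related pair satisfies $f(w)=0$ and $f(w')=\omega$. Let $q$ be a demand relating them.

Every traversable route of $q$ has a station within distance $3d/2$ of $w$, and one within distance $3d/2$ of $w'$. The values of $f$ at consecutive stations differ by at most $d$. The route therefore has a station in each of the sets

$$
L_i=\{v:id<f(v)\le(i+1)d\},\qquad i\in\mathbb Z,\quad 2\le i\le\omega/d-3 .
$$

Lemma 2 gives $x(L_i)\ge1$. These sets are disjoint subsets of the ring, and there are at least $\omega/d-5$ of them. Hence $\omega\le d(5+x(\text{ring}))$. Summing over the classes proves (4).

Apply (F6) to each tree of the forest. The union $G'$ of the resulting subgraphs has length $O(\lambda d(|W|+x(N)))$. Apply (F7) to $G'$, and let $Y_1$ consist of $W$ and both ends of every deleted edge. This set has the stated size.

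Related nodes $w,w'$ are joined in $G'$ by a path of length at most $(1+\gamma)\operatorname{dist}(w,w')$. Two consecutive nodes of $Y_1$ on this path either are the ends of a deleted edge or lie in one remaining component. In both cases their distance in $G$ is at most $d$. Joining each such pair by a shortest path of $G$ gives the required walk. ∎

The error $2\gamma d$ in (3) is too large when $\tau_q$ is much smaller than $d$. For such demands a single station on the route suffices. Define

$$
g_q(v)=\begin{cases}
\operatorname{dist}(o_q,v)+\operatorname{dist}(v,t_q)&\text{in the original FRLP},\\[2pt]
\tfrac12\bigl(\operatorname{dist}(o_q,v)+\operatorname{dist}(v,t_q)+D_q\bigr)&\text{in the cyclic FRLP}.
\end{cases}
$$

A shortest route of the permitted kind through $v$ has length $2g_q(v)$. The triangle inequality gives $g_q(v)\ge\operatorname{dist}(o_q,v)$ and

$$
g_q(h)-g_q(u)\le\operatorname{dist}(o_q,h)+\operatorname{dist}(h,u)-\operatorname{dist}(o_q,u)\le2\operatorname{dist}(h,u). \tag{5}
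$$

**Lemma 8.** *There is a set $Y_2$ of at most $\kappa^2(2+\log_2(1/\gamma))\,x(N)$ nodes such that every demand $q$ has a node $h\in Y_2$ with $g_q(h)\le(1+4\gamma)\tau_q$.*

*Proof.* Let $\Delta_q$ be the power of two in $[\tau_q,2\tau_q)$, and put
$$E_q=\{u:g_q(u)\le\tau_q\}\subseteq B(o_q,\Delta_q).$$
Every route in $R_q$ lies in $E_q$, so $x(E_q)\ge1$ by Lemma 2.

Start with $Y_2=\emptyset$ and process the demands in nondecreasing order of $\tau_q$. Skip $q$ if some $h\in Y_2$ satisfies $g_q(h)\le\tau_q+2\gamma\Delta_q$. Otherwise, by Lemma 4, there is $h_q\in H_{\Delta_q}(o_q)$ for which the set

$$
F_q=\{u\in E_q:\ h_q\text{ is a hub for }(o_q,u)\text{ at scale }\Delta_q\}
$$

satisfies $x(F_q)\ge1/\kappa$. By (2) and (5), $g_q(h_q)\le\tau_q+\gamma\Delta_q$. In particular, $h_q$ is not yet in $Y_2$, and we add it. Every demand thus obtains a suitable node.

To bound $|Y_2|$, we count the sets $F_q$ that contain a fixed node $u$. At one scale $\Delta$ there are at most $\kappa$, because their nodes $h_q$ are distinct members of $H_\Delta(u)$.

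Suppose $u\in F_q\cap F_{q'}$, with $q$ processed first. By (2), $\operatorname{dist}(h_q,u)\le2\Delta_q$. Hence (5) gives $g_{q'}(h_q)\le\tau_{q'}+4\Delta_q$. Since $q'$ was not skipped,
$$\Delta_q\le\Delta_{q'}<2\Delta_q/\gamma.$$
So at most $2+\log_2(1/\gamma)$ scales contribute for $u$. It follows that

$$
|Y_2|/\kappa\le\sum_{q\text{ not skipped}}x(F_q)\le\kappa\,(2+\log_2(1/\gamma))\,x(N).\qquad∎
$$

*Proof of Theorem 3.* Let $Y=Y_1\cup Y_2$. Lemmas 6–8 give

$$
|Y|=O\bigl(\kappa^2(\lambda+\log(1/\gamma))\bigr)\,x(N),
$$

which is the stated bound.

Fix $q$. By Lemma 6, the set $U=U_{o_q}\cup U_{t_q}$ has $x(U)<1$. By Lemma 2, some $P\in R_q$ is traversable with stations $N\setminus U$. We call these the *old stations*.

(i) If $\tau_q\le d/4$, Lemma 8 gives a route through $Y_2$ of length at most $2(1+\varepsilon)\tau_q\le d$. This route is traversable.

Now let $\tau_q>d/4$. Leave unchanged any trip of $P$ that contains no old station. Consider any other trip, say from $z$ to $z'$ and of length $\ell$. Let $u$ and $v$ be its first and last old stations. Then $u\in B(z,d)\setminus U_z$ and $v\in B(z',d)\setminus U_{z'}$. So $W$ contains a substitute $w$ for $u$ as seen from $z$, and a substitute $w'$ for $v$ as seen from $z'$. These two nodes are related.

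Replace the trip by a shortest $z$–$w$ path, the $w$–$w'$ walk of Lemma 7, and a shortest $w'$–$z'$ path. By (3), the new length is at most

$$
(1+\gamma)\bigl[\operatorname{dist}(z,w)+\operatorname{dist}(w,u)+\operatorname{dist}(u,v)+\operatorname{dist}(v,w')+\operatorname{dist}(w',z')\bigr]
\le(1+\gamma)(\ell+4\gamma d).
$$

In the original FRLP, we do this for the outbound trip and use its reverse for the return.

The new route is traversable with $Y$. Legs within a walk from Lemma 7 have length at most $d$. Every other leg lies in a stretch that starts at the node $w'$ of a replaced trip and ends at the node $w$ of the next replaced trip, possibly the same one. By the first inequality in (3), this stretch is no longer than the corresponding stretch of $P$ from $v$ to $u$. That stretch is a single leg of $P$ or has length zero.

Since $d<4\tau_q$, the new route has length at most

$$
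(1+\gamma)(2\tau_q+8\gamma d)\le2(1+\gamma)(1+16\gamma)\tau_q\le2(1+\varepsilon)\tau_q .
$$

(ii) The route $P$ has an old station within distance $d/2$ of $o_q$. Its substitute $w\in W$ is also within distance $d/2$ of $o_q$. Similarly, some $w'\in W$ is within distance $d/2$ of $t_q$. Travel from $o_q$ to $w$, then to $w'$ by Lemma 7, and then to $t_q$. This trip has length at most
$$d+(1+\gamma)(D_q+d)\le(1+\varepsilon)D_q+3d.$$
Together with its reverse, it forms a traversable route. ∎

Sugishita et al. (2024) also suggest letting a driver repeat a sequence of several cycles. If each cycle has length at most $2\tau_q$, Theorem 3 holds for that model with the same constant. Indeed, Lemma 7 uses only that a route visits $o_q$ and $t_q$, Lemma 8 uses only that it lies in $E_q$, and the replacement above treats each trip separately.

### 3.3 Consequences

The first two statements below concern the ordinary integrality gap, with no slack. The third concerns the formulation that maximizes served volume. It maximizes $\sum_qf_qy_q$, where $f_q\ge0$ is the volume of $q$, subject to $x(N)\le p$ and $x(S)\ge y_q$ for $S\in C_q^{\mathrm{agg}}$.

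**Proposition 9.**

*(i) Let the tolerance be $\alpha\in(1,3]$, and suppose $D_q\ge6d/(\alpha-1)$ for all $q$. Then $\mathrm{OPT}\le C_r((\alpha-1)/2)\,\mathrm{LP}$. This holds even if $\mathrm{OPT}$ refers to the original FRLP and $\mathrm{LP}$ to the cyclic FRLP with arbitrarily large limits.*

*(ii) Fix a planar network, its origin–destination pairs, and $\delta\in(0,1)$. For all tolerances $\alpha\in[1,2]$ outside a set of measure at most $\delta$, we have $\mathrm{OPT}\le O((\delta^{-1}\log n)^{10})\,\mathrm{LP}$.*

*(iii) Let $(x,y)$ be feasible for the relaxation of the volume formulation. Then at most $2C_r(\varepsilon)p$ stations serve, with limits $(1+\varepsilon)\tau_q$, all demands except a volume of at most $2\sum_qf_q(1-y_q)$.*

*(iv) For fixed $r$ and $\varepsilon$ and rational data, a randomized polynomial-time algorithm finds $O(C_r(\varepsilon)\,\mathrm{OPT})$ stations that serve all demands with limits $(1+\varepsilon)\tau_q$.*

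*Proof.* (i) Use Theorem 3(ii) with $\varepsilon=(\alpha-1)/2$. Then $(1+\varepsilon)D_q+3d\le\alpha D_q$.

(ii) Write $\mathrm{OPT}(\alpha)$ and $\mathrm{LP}(\alpha)$ for the values at tolerance $\alpha$. Put $\sigma=\delta/(1+\ln n)$. For $\alpha\in[1+\sigma,2]$ we have $(1+\sigma/2)(\alpha-\sigma)\le\alpha$, so Theorem 3 gives
$$\mathrm{OPT}(\alpha)\le O(\sigma^{-10})\,\mathrm{LP}(\alpha-\sigma).$$
The function $\phi=\ln\mathrm{LP}$ is nonincreasing and takes values in $[0,\ln n]$. Therefore

$$
\int_{1+\sigma}^2\bigl(\phi(\alpha-\sigma)-\phi(\alpha)\bigr)\,\mathrm d\alpha\le\sigma\ln n .
$$

The integrand exceeds 1 on a set of measure at most $\sigma\ln n$. Outside this set and $[1,1+\sigma)$, we have $\mathrm{LP}(\alpha-\sigma)\le e\,\mathrm{LP}(\alpha)$.

(iii) Apply Theorem 3 to $\min\{1,2x\}$ and the demands with $y_q\ge1/2$. Every other demand satisfies $f_q\le2f_q(1-y_q)$.

(iv) We use the round-or-cut method of Carr et al. (2000). The constructions behind (F1), (F2) and (F4)–(F7) take randomized polynomial time. We can also test in polynomial time whether a set serves $q$. To do so, compute shortest station-to-station walks with legs of length at most $d$, and enumerate the first and last stations, if any, of both trips.

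The rounding uses feasibility of $x$ only through Lemma 2, applied to the polynomially many sets $L_i$, $E_q$ and $U_{o_q}\cup U_{t_q}$. Given any $x\in[0,1]^N$, we test the conclusion of Lemma 2 for each such set $U$. If every test passes, the rounding succeeds. Otherwise $x$ violates the inequality $x(U)\ge1$, which is valid for all fractional solutions.

For $p=1,2,\dots$, use this procedure within the ellipsoid method to search for a fractional solution with $x(N)\le p$. Stop at the first successful rounding. The method cannot certify infeasibility when $p\ge\mathrm{LP}$, so it stops by $p=\lceil\mathrm{LP}\rceil\le\mathrm{OPT}$. ∎

Part (i) also bounds the benefit of cyclic routing. For long trips on a minor-free network, it saves at most a constant factor of the stations.

## 4 Limits of the Rounding Theorem

### 4.1 Exact Length Limits

Without slack, a planar network can force the stations to represent many integers as differences. This gives a polynomial gap.

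**Proposition 10.** *For every $\alpha\in[1,2]$ and every even $m\ge2$, there is a planar instance with tolerance $\alpha$ and $O(m^2)$ nodes such that, in both variants:*

*(i) some $x$ with $x(N)=8$ lies, for every demand, in the convex hull of the placements serving that demand;*

*(ii) serving all demands requires at least $\sqrt{2m}-2$ stations, even with limits $(1+\varepsilon)\tau_q$ for $0\le\varepsilon<1/(1056m^2)$.*

Thus the planar integrality gap is $\Omega(n^{1/4})$, even for the tight relaxation of Sugishita et al. (2024). Moreover, the factor in Theorem 3 must be $\Omega(\varepsilon^{-1/4})$.

*Proof.* We first build a planar block whose distances contain a product of indices. Similar weighted grids appear in lower bounds for planar distances, such as those of Abboud and Dahlgaard (2016).

Take the grid with nodes $(k,c)$, where $1\le k,c\le m$. Edges between consecutive rows have length $m$, and edges within row $k$ have length $2(m+1-k)$. A walk from $(k,1)$ to $(1,c)$ whose highest row is $k'\ge k$ has length at least

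$$
m(k'-k)+m(k'-1)+2(m+1-k')(c-1).
$$

This bound increases with $k'$ and is attained when $k'=k$. The distance is therefore $m(k-1)+2(m+1-k)(c-1)$.

Choose a sign $\sigma\in\{-1,1\}$. Attach a leaf, called *input $a$*, to $(a,1)$ if $\sigma=-1$ and to $(m+1-a,1)$ if $\sigma=1$. Attach a leaf, called *output $c$*, to $(1,c)$. The distance between the attachment points has the form
$$2\sigma ac+\psi_1(a)+\psi_2(c),\qquad |\psi_1|,|\psi_2|\le2m^2.$$

Put $M=4m^2$. Given $L_1,L_2\ge M$ and functions $\chi_1,\chi_2$ bounded by $m^2$ in absolute value, give the input and output edges the lengths
$$L_1+\chi_1(a)-\psi_1(a)\qquad\text{and}\qquad L_2+\chi_2(c)-\psi_2(c).$$
These differ from $L_1$ and $L_2$ by less than $M$. The distance from input $a$ to output $c$ becomes $L_1+L_2+2\sigma ac+\chi_1(a)+\chi_2(c)$.

We use three such blocks.

| Block | $(L_1,L_2)$ | Input, output | Distance |
|---|---|---|---|
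| 1 | $(20M,M)$ | $s,i$ | $21M+(s+i)^2$ |
| 2 | $(M,M)$ | $i,j$ | $2M+j^2-2ij$ |
| 3 | $(M,20M)$ | $j,s$ | $21M-2js$ |

Set $d=44M$ and $\tau=3d=132M$. Join each output of blocks 1 and 2 to the equally numbered input of the next block by a *link* of length $d$. Let $o_s$ be input $s$ of block 1, and let $t_s$ be output $s$ of block 3. A shortest $o_s$–$t_s$ walk using link $i$ in the first layer and link $j$ in the second, each once and no others, has length

$$
\tau+(s+i-j)^2. \tag{6}
$$

Next, add a *bypass* consisting of two equal edges of total length $\tau/\alpha-60M$. Join one end to every $o_s$ and the other end to every $t_s$ by *ramps* of length $30M$. All edges have length in $(0,d]$.

The network is planar. Draw the blocks in consecutive vertical strips, with inputs on the left and outputs on the right. Reflect blocks where needed so that the links do not cross, and draw the bypass around them.

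The demands are $(o_s,t_s)$ for $s=1,\dots,m/2$, each with limit $\tau$. Every $o_s$–$t_s$ walk is of one of three types.

- **(a) It uses no ramp.** By (6), its length is at least $\tau$. If its length is below $\tau+1$, it uses exactly two links, numbered $i$ and $i+s$ for some $i$.
- **(b) It uses a ramp and both layers of links.** It then traverses ramps at least twice, so its length is at least $60M+2d>\tau+1$.
- **(c) It uses a ramp and misses a layer of links.** It then traverses the whole bypass and two ramps, so its length is at least $\tau/\alpha$.

The bound in (c) is attained. Hence the tolerance is $\alpha$.

(i) Put $x=2/m$ on the $4m$ ends of links and $x=0$ elsewhere. Fix $s$. For each $i\le m/2$, the four ends of links $i$ and $i+s$ serve demand $s$ by a symmetric route. Indeed, the trip has length $\tau$, and its parts within the blocks have length at most $22M=d/2$. These $m/2$ station sets are disjoint, so $x$ dominates the average of their incidence vectors. Supersets of serving sets also serve, so $x$ lies in the required convex hull.

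(ii) Suppose $Y$ serves demand $s$ and contains neither $o_s$ nor $t_s$. A traversable route cannot use the ramp at either of these nodes, since the leg through that visit would be longer than $30M+19M>d$.

Consider a trip of type (c) on this route. Before its first ramp it traverses two leaf edges longer than $19M$: one to leave its starting node and one to reach the ramp. The same holds after its last ramp. Its length therefore exceeds $\tau/\alpha+76M\ge142M>\tau+1$.

Both trips thus have length at least $\tau$. Their total length is at most $2(1+\varepsilon)\tau<2\tau+1$, so each is shorter than $\tau+1$. The route therefore uses links $i$ and $i+s$ for some $i$. Links have length $d$, so their ends must be stations.

Let $I$ and $I'$ be the sets of indices of the outputs of blocks 1 and 2, respectively, that belong to $Y$. Every demand $s$ either has a station at one of its own ends or satisfies $s\in I'-I$. Consequently,

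$$
m/2\le|Y|+|I||I'|\le|Y|+|Y|^2/4,
$$

which gives $|Y|\ge\sqrt{2m}-2$. ∎

### 4.2 General Networks, Station Costs and Approximation Schemes

The following standard types of construction complete the picture.

**Proposition 11.** *In both variants, the following hold.*

*(i) On general networks, $\Omega(\log n)\,\mathrm{LP}$ stations can be necessary, however large the slack.*

*(ii) With node-dependent costs, a planar instance can require $\Omega(n)$ times the cost of the aggregated relaxation, even with limits $\frac76\tau_q$.*

*(iii) There is $c>1$ for which it is NP-hard, on planar networks, to find at most $c\cdot\mathrm{OPT}$ stations serving all demands with limits $1.1\,\tau_q$.*

*Proof.* (i) Take a node $t$ and nodes $a_u,o_u$ for $u\in\mathbb F_2^k\setminus\{0\}$. Join every $a_u$ to $t$, and join $a_u$ to $o_v$ when $\langle u,v\rangle=1$. All edges have length $d/2$. The demands are the pairs $(o_v,t)$, with $\alpha=1$.

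Each of the $2^{k-1}$ neighbors of $o_v$ serves its demand alone. So $x_{a_u}=2^{1-k}$ is a fractional solution of value below 2. Under any limit, a solution must contain $o_v$ or one of its neighbors, for every $v$. Replace each selected $o_v$ by a neighbor. The selected vectors $u$ then have no common nonzero orthogonal vector, so there are at least $k$ of them.

(ii) Join an even number $k$ of stages in series. Each stage consists of two parallel paths, with two and four edges of length $d$. The middle node of each short path costs 1, and all other nodes are free. One demand joins the two ends, with limit $3kd$.

Put $x=2/k$ on costly nodes and $x=1$ elsewhere. A set of weight below 1 blocks fewer than $k/2$ short paths and no long path, so its complement serves the demand. Thus $x$ is a fractional solution of cost 2. A route of length at most $7kd$ has a trip that uses at least $k/4$ short paths, so its stations cost at least $k/4$.

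(iii) Let $\Gamma$ be a cubic graph with node set $V$ and vertex cover number $\nu$. Put $d=10$ and create a center $z$. For each $i\in V$, add a path $o_i,a_i,z$ with edge lengths $5,10$, and a path $o_i,b_i,z$ with edge lengths $6,6$. This network is planar. For each edge $ij$ of $\Gamma$, create a demand $(o_i,o_j)$ with limit 27.

Given a vertex cover, open $z$, open $o_i$ and $b_i$ for $i$ in the cover, and open $a_i$ for every other $i$. This serves all demands, so $\mathrm{OPT}\le1+|V|+\nu$.

Conversely, let $Y$ serve all demands with a limit below 30. It contains $z$, and it contains $o_i$ or $a_i$ for each $i$. If $b_i\notin Y$, no traversable route visits $b_i$, so travel between $o_i$ and $z$ takes length at least 15. Hence $\{i:b_i\in Y\}$ is a vertex cover, of size at most $|Y|-|V|-1$.

Since $|V|\le2\nu$, a factor $c$ would give a vertex cover of size at most $(1+4(c-1))\nu$. Vertex cover on cubic graphs is APX-hard (Alimonti and Kann, 2000), which proves the claim. ∎

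## 5 Conclusions

On planar and minor-free networks, the aggregated relaxation of the FRLP can be rounded at a constant-factor loss once drivers accept any fixed percentage of extra length. The disaggregated relaxation has no such property. Without the extra length, even an exact description of every single demand leaves a polynomial gap. This cannot happen when all trips are long, and for any planar instance it happens only for exceptional tolerances.

Our constant is far too large to predict the gaps seen in computations. For planar networks its optimal order lies between $\varepsilon^{-1/4}$ and $\varepsilon^{-10}$. Directed networks, and exact limits with tolerance above 2 for trips of arbitrary length, are not settled here.
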